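# A SHORT CONVERGENCE PROOF FOR PARALLEL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brand and Chen solve convex quadratic programs over the nonnegative orthant by a multiplicative update. We give a short, elementary proof of their main theorem: if the objective is bounded below, then with an explicit diagonal shift the update decreases the objective and converges to a minimizer from every positive start. The Hessian may be singular and the set of minimizers unbounded. The same estimates give a linear rate when the limit is strictly complementary. A two-variable example shows that the linear rate can fail otherwise.

***Index Terms*—** nonnegative quadratic programming, multiplicative update, convergence of iterates

## 1. INTRODUCTION

Consider the problem

$$\min_x\ F(x)=\tfrac12x^TQx-h^Tx\quad\text{s.t.}\quad x\ge0, \tag{1}$$

where $h\in\mathbb R^n$ and $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Given vectors $r,s\ge0$, put

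$$Q^\pm=\max(\pm Q,0)+\operatorname{diag}(r),\qquad h^\pm=\max(\pm h,0)+s,$$

with entrywise maxima. The gradient $g=g(x)=Qx-h$ splits as $g=a-b$, where

$$a=Q^+x+h^-,\qquad b=Q^-x+h^+.$$

The update of Brand and Chen [1] replaces $x$ by $\hat x$, where

$$\hat x_i=x_i\,\frac{b_i}{a_i}=x_i-\frac{x_ig_i}{a_i}. \tag{2}$$

We allow any shift $r$ such that, for all $i$,

$$r_i\ge\sum_j\max(-Q_{ij},0),\qquad Q_{ii}+r_i>0,\qquad h_i^++r_i>0. \tag{3}$$

The last two conditions make $a$, $b$ and $\hat x$ positive whenever $x$ is positive. Admissible choices include:

- $r_i=1+\sum_j\max(-Q_{ij},0)$, for every problem (1);
- $r_i=\max\big(Q_{ii},\sum_j\max(-Q_{ij},0)\big)$, as suggested in [1], when $Q$ has no zero row (see the end of Section 3 for zero rows);
- $r=0$, when $Q$ has nonnegative entries and positive diagonal, and $h>0$.

Since the first choice always works, the following statement contains the main result of [1], its Theorem 1.1.

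**Theorem 1.1** *Let $Q\succeq0$, let $F$ be bounded below on $x\ge0$, and let $r,s\ge0$ satisfy Eq. (3). From any $x^0>0$, the iterates $x^k$ of Eq. (2) converge to a minimizer $x^*$ of Eq. (1), and $\sum_k\|x^{k+1}-x^k\|<\infty$. The objective decreases strictly at each step unless the iterate is already optimal.*

The lower bound on $F$ is necessary for an optimum to exist. The proof uses one inequality for the decrease in a step, one linear system to bound the decrease still to come, and a telescoping sum. It invokes no outside convergence theorem or error bound.

A linear rate is also asserted in [1, Theorem 1.2], with no further hypothesis. That assertion is false in general. Appendix A derives a corrected version from the same estimates.

**Theorem 1.2** *Under the hypotheses of Theorem 1.1, $F(x^k)-F(x^*)=O(k^{-2})$. If the limit is strictly complementary, meaning $x_i^*+g_i(x^*)>0$ for all $i$, then $\|x^k-x^*\|=O(\theta^k)$ for some $\theta\in(0,1)$. There is a positive definite problem in two variables for which this last bound fails for all $r,s\ge0$ and all $x^0>0$.*

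## 2. RELATED WORK

For the proof of their theorem, Brand and Chen refer to a variational argument in [2]. Convergence is treated again in [3]. We did not have the full texts of these two papers, so we make no line-by-line comparison with them.

Xiao and Chen [4] give an auxiliary-function argument for a close variant with $Q\succ0$. It proves descent, but its last step takes the limiting objective value to be the minimum without justification. This step needs an argument, because the update also has non-optimal fixed points on the boundary. When $Q$ is singular, one must further exclude escape to infinity and endless drift along the set of minimizers.

Other analyses cover special data or different updates. Sha et al. [5] treat an update involving a square root. Eggermont [6] proves convergence for nonnegative data. In that setting, Han et al. [7] obtain a linear rate under strict complementarity and a positive definite reduced Hessian, and show that degenerate problems can converge sublinearly. Among general methods, Bomze et al. [8] assume a bounded sublevel set and prove, for convex objectives, that a scaled gradient method approaches the solution set. Chen and So [9] prove convergence of entropic gradient iterates, assumed bounded, using a Łojasiewicz inequality for subanalytic functions.

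Several ideas below are borrowed. The matrix inequality in Lemma 3.1 is the one used by Lee and Seung [10]. Sorting coordinates by whether the variable or the derivative is small, and using the constancy of a quadratic on each resulting stationary set, come from the error-bound analyses of Luo and Tseng [11] and of Tseng, Bomze and Schachinger [12]. These are the closest antecedents of Lemma 3.2. Telescoping a power of the objective gap is Łojasiewicz's device; see [13]. The exponents $3/4$ and $1/2$ behind our two rates also occur in [14].

The simplification comes from two choices. First, the comparison point in Lemma 3.2 need not be feasible or optimal. A pseudoinverse therefore does the work of a polyhedral error bound or of Łojasiewicz's theorem. Second, that lemma holds for unbounded sequences, so a single estimate gives both boundedness and convergence. Optimality is then checked at just one point, with no study of a set of limit points.

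## 3. PROOF OF CONVERGENCE

Norms are Euclidean. The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line.

### 3.1. The Decrease in One Step

**Lemma 3.1** *Assume Eq. (3). For $x>0$ and $d=\hat x-x$,*

$$2\big(F(x)-F(\hat x)\big)\ \ge\ \sum_i\frac{a_id_i^2}{x_i}\ =\ \sum_i\frac{x_ig_i^2}{a_i}. \tag{4}$$

**Proof** By Eq. (2), both sums equal $W=-g^Td$. By Eq. (3), the symmetric nonnegative matrix $Q^-$ is diagonally dominant, hence positive semidefinite. Since $2d_id_j\le d_i^2x_j/x_i+d_j^2x_i/x_j$,

$$d^TQd\le\sum_{i,j}Q^+_{ij}d_id_j\le\sum_i\frac{(Q^+x)_i}{x_i}\,d_i^2\le W.$$

Thus $F(x)-F(\hat x)=W-\frac12d^TQd\ge W/2$. ∎

### 3.2. The Remaining Decrease

For $x\ge0$, define

$$\mu(x)=\sum_i|g_i|\min(x_i,|g_i|).$$

**Lemma 3.2** *If $x^k\ge0$ is any sequence with $F(x^k)\to v\in\mathbb R$, then $|F(x^k)-v|\le C\mu(x^k)$ for all large $k$.*

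**Proof** Otherwise, pass to a subsequence on which $F(x^k)\ne v$ and $\mu(x^k)/|F(x^k)-v|\to0$. In particular $\mu(x^k)\to0$. We may also assume that the set $S=\{i:|g_i(x^k)|\le x_i^k\}$ does not depend on $k$. Consider the linear system

$$g_i(z)=0\quad(i\in S),\qquad z_i=0\quad(i\notin S) \tag{5}$$

for $z\in\mathbb R^n$, and write its vector of left-hand sides as $Mz-p$. At $x=x^k$,

$$\|Mx-p\|^2\le\sum_{i\in S}g_i^2+\sum_{i\notin S}x_i|g_i|=\mu(x). \tag{6}$$

So $Mx^k\to p$, and $p$ lies in the range of $M$, which is closed.

Let $u=M^\dagger(Mx-p)$, where $M^\dagger$ is the pseudoinverse. Then $z=x-u$ solves Eq. (5), so $u_i=x_i$ for $i\notin S$. Also $\|u\|\le C\sqrt{\mu(x)}$. By Eq. (6) and Cauchy–Schwarz, each of the three terms on the right of

$$F(x)-F(z)=\sum_{i\in S}g_iu_i+\sum_{i\notin S}g_ix_i-\tfrac12u^TQu$$

is at most $C\mu(x)$ in absolute value.

Finally, $F$ takes a single value $w$ on the solutions of Eq. (5). Indeed, for two solutions $z,z'$, every summand of the inner product

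$$F(z)-F(z')=\tfrac12\big(g(z)+g(z')\big)^T(z-z')$$

is zero. Hence $|F(x^k)-w|\le C\mu(x^k)\to0$. This forces $w=v$ and contradicts the choice of subsequence. ∎

### 3.3. Proof of Theorem 1.1

By Lemma 3.1, each step decreases $F$ strictly unless $g(x^k)=0$, in which case $x^k$ is fixed and optimal. Thus $F(x^k)$ decreases to a finite limit $v$. Put

$$E_k=F(x^k)-v,\qquad\delta_k=E_k-E_{k+1},\qquad d^k=x^{k+1}-x^k,\qquad R_k=1+\|x^k\|.$$

At $x=x^k$ we have $(Q_{ii}+r_i)x_i\le a_i\le CR_k$, so Eq. (4) gives

$$\|d^k\|^2\le C\delta_k,\qquad x_i^k\,g_i(x^k)^2\le CR_k\delta_k. \tag{7}$$

Since $\min(x_i,|g_i|)\le x_i^{2/3}|g_i|^{1/3}$, we have $\mu(x)\le\sum_i(x_ig_i^2)^{2/3}$. Lemma 3.2 therefore gives, for large $k$,

$$E_k^{3/2}\le CR_k\delta_k. \tag{8}$$

Multiply this by the first inequality of Eq. (7), take square roots, and use $R_k\ge1$:

$$\|d^k\|\,E_k^{3/4}\le CR_k\delta_k\le4CR_k\,E_k^{3/4}\big(E_k^{1/4}-E_{k+1}^{1/4}\big).$$

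The last step is $\alpha^4-\beta^4\le4\alpha^3(\alpha-\beta)$ for $\alpha\ge\beta\ge0$. Hence, for large $k$,

$$\|d^k\|\le\varepsilon_kR_k,\qquad\text{where }\ \varepsilon_k=4C\big(E_k^{1/4}-E_{k+1}^{1/4}\big). \tag{9}$$

This also holds when $E_k=0$, since then $d^k=0$ by Eq. (7).

The nonnegative series $\sum\varepsilon_k$ telescopes, so it converges. As $R_{k+1}\le(1+\varepsilon_k)R_k$ for large $k$, the $R_k$ are bounded. Eq. (9) now gives $\sum\|d^k\|<\infty$, so $x^k$ converges to some $x^*\ge0$.

Let $g^*=g(x^*)$. Passing to the limit in Eq. (7) gives $x_i^*g_i^*=0$ for all $i$. If some $g_i^*<0$, then by Eq. (2) the positive sequence $x_i^k$ is eventually increasing. This makes $x_i^*>0$, a contradiction. So $g^*\ge0$, and for every $y\ge0$ convexity gives

$$F(y)-F(x^*)\ge(y-x^*)^Tg^*=y^Tg^*\ge0.\qquad∎$$

*Zero rows.* If row $i$ of $Q$ vanishes, the shift suggested in [1] has $r_i=0$. The variable $x_i$ is then decoupled from the rest, and $h_i\le0$ because $F$ is bounded below. The update, provided it is defined, multiplies $x_i$ by $s_i/(s_i+|h_i|)$. So $x_i$ stays constant if $h_i=0$ and tends geometrically to zero otherwise. Its limit is optimal in both cases, and Theorem 1.1 applies to the remaining variables.

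## 4. SUMMARY

Two elementary estimates bound the relative length of each multiplicative step by a term of a telescoping series. For every convex problem (1) that is bounded below, and every shift satisfying Eq. (3), this proves that the iterates converge from any positive start. The sign of the step then shows that the limit is optimal. Neither definiteness, uniqueness, bounded sublevel sets nor strict complementarity is needed for convergence.

## A. PROOF OF THE CONVERGENCE RATES

**Proof of Theorem 1.2** We now know that $v=F(x^*)$ and that the $R_k$ are bounded. If some $E_k=0$, the sequence is constant from then on and both rates are trivial. So assume that all $E_k>0$. By convexity of $t\mapsto t^{-1/2}$ and Eq. (8),

$$E_{k+1}^{-1/2}-E_k^{-1/2}\ge\tfrac12E_k^{-3/2}\delta_k\ge1/C$$

for large $k$. Summing gives $E_k=O(k^{-2})$.

Under strict complementarity, each $\max(x_i,|g_i|)$ is bounded away from zero along the iterates. Lemma 3.2 and Eq. (7) give, at $x=x^k$ with $k$ large,

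$$E_k\le C\mu(x)=C\sum_i\frac{x_ig_i^2}{\max(x_i,|g_i|)}\le C'(E_k-E_{k+1})$$

for some constant $C'>1$. So $E_k$ decays geometrically. The same is then true of $\|d^k\|\le C\sqrt{E_k}$ and of $\|x^k-x^*\|\le\sum_{j\ge k}\|d^j\|$.

For the last assertion, take

$$Q=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad h=\begin{pmatrix}2\\1\end{pmatrix}.$$

The unique minimizer is $x^*=(1,0)^T$, and $g(x^*)=0$. All $r,s\ge0$ satisfy Eq. (3), so $x^k\to x^*$ from every $x^0>0$. But

$$\frac{x_2^{k+1}}{x_2^k}=\frac{1+s_2+r_2x_2^k}{x_1^k+s_2+(2+r_2)x_2^k}\longrightarrow1.$$

Hence $(x_2^k)^{1/k}\to1$. Since $\|x^k-x^*\|\ge x_2^k$, the error is not $O(\theta^k)$ for any $\theta\in(0,1)$. ∎

*The one-coordinate estimate.* The appendix of [1] considers a single update from $x=x^*+\varepsilon e_i$, with $\varepsilon\ne0$, $x_i>0$ and $Q_{ii}>0$, and concludes that the error in coordinate $i$ shrinks. This narrower statement holds for all $r,s\ge0$. From $g_i=g_i^*+Q_{ii}\varepsilon$ and $x_i^*g_i^*=0$ we get $x_ig_i=\varepsilon(g_i^*+Q_{ii}x_i)$, so

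$$\frac{\hat x_i-x_i^*}{\varepsilon}=1-\frac{g_i^*+Q_{ii}x_i}{a_i}\in[0,1).$$

Indeed, $g_i^*+Q_{ii}x_i$ is positive, and it equals $Q_{ii}x_i\le a_i$ if $x_i^*>0$ and $g_i\le a_i$ if $x_i^*=0$. The ratio can tend to $1$ as $\varepsilon\to0$, as it does for $i=2$ in the example, so it does not yield a linear rate.

## B. REFERENCES

[1] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. IEEE ICIP*, 2011, pp. 2261–2264.

[2] M. Brand, V. Shilpiekandula, C. Yao, and S. A. Bortoff, "A parallel quadratic programming algorithm for model predictive control," in *Proc. 18th IFAC World Congress*, 2011.

[3] S. Di Cairano, M. Brand, and S. A. Bortoff, "Projection-free parallel quadratic programming for linear model predictive control," *International Journal of Control*, 2013.

[4] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.

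[5] F. Sha, Y. Lin, L. K. Saul, and D. D. Lee, "Multiplicative updates for nonnegative quadratic programming," *Neural Computation*, vol. 19, pp. 2004–2031, 2007.

[6] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra and its Applications*, vol. 130, pp. 25–42, 1990.

[7] J. Han, L. Han, M. Neumann, and U. Prasad, "On the rate of convergence of the image space reconstruction algorithm," *Operators and Matrices*, vol. 3, pp. 41–58, 2009.

[8] I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl, "Hessian barrier algorithms for linearly constrained optimization problems," *SIAM J. Optimization*, vol. 29, pp. 2100–2127, 2019.

[9] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035, 2026.

[10] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems 13*, 2001, pp. 556–562.

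[11] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optimization*, vol. 2, pp. 43–54, 1992.

[12] P. Tseng, I. M. Bomze, and W. Schachinger, "A first-order interior-point method for linearly constrained smooth optimization," *Mathematical Programming*, vol. 127, pp. 399–424, 2011.

[13] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optimization*, vol. 16, pp. 531–547, 2005.

[14] W. Ouyang, Y. Liu, T. K. Pong, and H. Wang, "Kurdyka–Łojasiewicz exponent via Hadamard parametrization," arXiv:2402.00377, 2024.
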